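# NON-CONVEX MAXIMUM EIGENVALUE FUNCTIONS: NEARLY OPTIMAL FIRST-ORDER EVALUATION COMPLEXITY FOR $\mathcal C^{2,1}$ OPERATORS OF FIXED MATRIX SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize $f=\lambda_1\circ\mathcal F$ using values and first derivatives of an operator $\mathcal F$ from $\mathbb R^n$ to the symmetric $m\times m$ matrices. Noll and Apkarian proved subsequence convergence of a spectral bundle method when $\mathcal F''$ is bounded and the initial level set is compact. Later methods reach $\operatorname{dist}(0,\partial_\epsilon f(x))\le\epsilon$ in $O(\epsilon^{-2})$ evaluations. We give a descent method whose accumulation points are all critical under the same hypotheses. If $\mathcal F''$ is also Lipschitz and $m$ is fixed, it needs only $O(\epsilon^{-7/4})$ evaluations, up to a power of $\log(1/\epsilon)$. The exponent $7/4$ is optimal among bounds independent of $n$. For variable $m$, every larger exponent is attained with a factor polynomial in $m$. No assumption on eigenvalue multiplicities or non-degeneracy is made. The bounds count evaluations in exact arithmetic and exclude the work spent on auxiliary problems.

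**Key words.** Eigenvalue optimization, bilinear matrix inequality (BMI), first-order method, evaluation complexity, $\epsilon$-subgradient, cutting plane.

## 1. Introduction.

The design of static or reduced-order feedback controllers leads to bilinear matrix inequalities (BMIs). Solving these globally is out of reach in general, so one looks for critical points by local methods. A convergence theorem guarantees that critical points are approached, but it does not say at what cost. This paper studies the number of first-order evaluations required.

### 1.1. Eigenvalue programs and their complexity.

Let $\mathcal F:\mathbb R^n\to\mathbb S^m$ be a smooth operator with values in the symmetric matrices, for instance a bilinear one. We are concerned with

$$\text{minimize}\quad f(x)=\lambda_1(\mathcal F(x)),\quad x\in\mathbb R^n, \tag{1.1}$$

where $\lambda_1$ is the largest eigenvalue, and with its constrained companion

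$$\text{minimize}\quad c^\top x\quad\text{subject to}\quad \mathcal F(x)\preceq0. \tag{1.2}$$

Bundle methods for affine $\mathcal F$ were developed in [6, 10, 18]. Noll and Apkarian [17] extended this approach to non-convex $f$. Their main theorem [17, Thm. 3.13] assumes that $\mathcal F$ is $\mathcal C^2$ with bounded second derivative and that the initial level set is compact. It shows that the accumulation points of a distinguished subsequence of the iterates are critical, and it gives no rate. Apkarian, Noll and Prot [2] obtained criticality of all accumulation points with a trust region method.

Rates come from the theory of composite functions. Cartis, Gould and Toint [5] proved that $O(\epsilon^{-2})$ evaluations suffice to reach accuracy $\epsilon$; see also Drusvyatskiy and Paquette [8]. This is the best published exponent known to us for (1.1) among first-order bounds independent of $n$.

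For a smooth objective with Lipschitz Hessian the exponent drops to $7/4$ [1, 4, 13], and Zhou [21] has shown that this is optimal. The recent preprint [15] carries unconstrained methods, including that of [13], over to inequality constrained nonlinear programs. On the negative side, Hamaguchi, Marumo and Takeda [9] show that deterministic first-order methods need $\Omega(\epsilon^{-2})$ evaluations even for a quadratic function on a polytope. Their polytope depends on $\epsilon$, and their stationarity test uses the exact normal cone.

### 1.2. Purpose.

We use the stopping test proposed in [17, section 3.1], namely that both $\epsilon$ and $\operatorname{dist}(0,\partial_\epsilon f(x))$ be small. Assume the hypotheses of [17], and assume that $\mathcal F''$ is Lipschitz. We show that for fixed $m$ a point with $\operatorname{dist}(0,\partial_\epsilon f(x))\le\epsilon$ is found within

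$$O\big(\epsilon^{-7/4}\log^{N+1}(1/\epsilon)\big),\qquad N=m(m+1)/2,$$

evaluations of $(\mathcal F,\mathcal F')$. Thus for fixed $m$ the non-smoothness of $\lambda_1$ costs only logarithmic factors. The precise statement is Theorem 3.10. Program (1.2) is treated in Theorem 3.12, from a feasible starting point and without a constraint qualification.

The difficulty is that the Hessian of the Lagrangian depends on an unknown multiplier, and a direction of negative curvature for one multiplier need not decrease $f$. We distinguish two situations.

- If a multiplier has many directions of negative curvature, they yield a cutting plane in the space of multipliers. A bundle of such planes can afterwards be converted into a true step.
- If the multipliers in a neighborhood have only few such directions, we split them off. On the complement the Hessians are comparable, and one Krylov-type space serves all nearby multipliers.

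Several ingredients are borrowed. The alternative between negative curvature and fast convex solves is that of [4]. Cutting near the centroid of a log-concave measure is the idea of the center of gravity method; see [3]. Lemma 3.2 is inspired by the construction of codes in [12], and the dimension count in Lemma 3.3 is related to the rank bounds of [19]. The spaces in section 3.3 are of the kind used in multi-parameter moment matching [7].

## 2. Preparation and preliminary results.

### 2.1. General definitions.

We assume $m\ge2$ and put $N=\dim\mathbb S^m=m(m+1)/2$. The scalar product in $\mathbb S^m$ is $X\bullet Y=\operatorname{tr}(XY)$, and a star denotes the adjoint. Vectors carry the Euclidean norm, matrices the spectral norm, and linear or bilinear maps the induced norms. We write $\operatorname{spr}(Y)=\lambda_1(Y)-\lambda_m(Y)$, and $P_U$ for the orthogonal projector onto a subspace $U$.

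The set of multipliers is $\mathcal C_m=\{G\succeq0:\operatorname{tr}G=1\}$. It has dimension $N-1$, and $\lambda_1(Y)=\max_{G\in\mathcal C_m}G\bullet Y$. As in [17], let

$$\partial_\epsilon f(x)=\{\mathcal F'(x)^*G:\ G\in\mathcal C_m,\ G\bullet\mathcal F(x)\ge f(x)-\epsilon\}.$$

For $\epsilon=0$ this is the Clarke subdifferential $\partial f(x)$. We call $x$ *critical* if $0\in\partial f(x)$, and *$\epsilon$-critical* if $\operatorname{dist}(0,\partial_\epsilon f(x))\le\epsilon$. By the minimax theorem,

$$f(x)-\min_{\|s\|\le1}\lambda_1\big(\mathcal F(x)+\mathcal F'(x)s\big)=\min_{G\in\mathcal C_m}\big(f(x)-G\bullet\mathcal F(x)+\|\mathcal F'(x)^*G\|\big).$$

The left side is the criticality measure of [5], so the two notions of accuracy agree up to a factor $2$.

An *evaluation* returns $\mathcal F(x)$ and $\mathcal F'(x)$ at one point. With $\Omega=\{x:f(x)\le f(x_0)\}$, our hypotheses are the following.

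**(H1)** $\mathcal F$ is of class $\mathcal C^2$ with $\|\mathcal F''\|\le L$ on $\mathbb R^n$, where $L>0$. Moreover $f(x_0)-\inf f\le\Delta<\infty$, and $\operatorname{spr}(\mathcal F(x+u))\le S<\infty$ for $x\in\Omega$, $\|u\|\le1$.

**(H2)** For some $M\ge L$ we have $\|\mathcal F''(x+u)-\mathcal F''(x)\|\le M\|u\|$ for $x\in\Omega$, $\|u\|\le1$.

The hypotheses of [17, Thm. 3.13] imply (H1). Hypothesis (H2) holds for bilinear operators, and for $\mathcal C^3$ operators when $\Omega$ is compact. The algorithm uses $L$ and $S$, but neither $M$ nor $\Delta$.

### 2.2. Distributions of multipliers.

We need two known results.

**Theorem 2.1.** (a) [14, section 5] *Marginals of log-concave densities are log-concave. If a real random variable $\zeta$ has a log-concave density, mean $0$ and variance $1$, then its density is at most $1$, $\Pr(\zeta\ge0)\ge1/e$, and $\Pr(|\zeta|>a)\le e^{1-a}$ for $a\ge0$.*

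(b) [20] *Every family of $k$ points in $\mathbb R^N$, repetitions allowed, has a centerpoint. This is a point $C$ such that each closed half-space containing $C$ contains at least $k/(N+1)$ members of the family. In particular, $C$ lies in their convex hull.*

Let $\pi$ be the uniform probability measure on $\mathcal C_m$. Let $\nu$ be a probability measure with a positive log-concave density relative to $\pi$, and let $G_0$ be its mean. Choose a basis $\Gamma_1,\dots,\Gamma_{N-1}$ of the traceless matrices in which the coordinates of $G-G_0$ have identity covariance under $\nu$. Put

$$G(\xi)=G_0+\frac1{10}\sum_i\xi_i\Gamma_i,\qquad |Y|_\nu^2=\sum_i(\Gamma_i\bullet Y)^2. \tag{2.1}$$

Then $|Y|_\nu^2$ is the variance of $G\bullet Y$. We call $G(\xi)$ *central* if $\|\xi\|\le1$.

**Lemma 2.2.** (a) *If $G'$ is central, then $\nu\{G:G\bullet Y\ge G'\bullet Y\}\ge1/4$ for every $Y\in\mathbb S^m$, and $G'\in\mathcal C_m$.*

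(b) *If $|Y|_\nu\le1/10$, then $\log\int e^{G\bullet Y}d\nu\le G_0\bullet Y+|Y|_\nu^2$.*

*Proof.* If $|Y|_\nu=0$, then $Y$ is a multiple of $I$ and both inequalities are trivial. Otherwise Theorem 2.1(a) applies to $\zeta=(G-G_0)\bullet Y/|Y|_\nu$.

Since $(G'-G_0)\bullet Y\le|Y|_\nu/10$, the measure in (a) is at least $\Pr(\zeta\ge1/10)\ge1/e-1/10>1/4$. Hence $G'$ cannot be strictly separated from $\mathcal C_m$, so it belongs to $\mathcal C_m$.

The tail bound gives $\mathbb E|\zeta|^j\le e\,j!$. With $a=|Y|_\nu\le1/10$ we obtain $\mathbb Ee^{a\zeta}\le1+a^2/2+ea^3/(1-a)\le e^{a^2}$, which is (b). □

## 3. First-order analysis.

Sections 3.1–3.4 deal with a quadratic model

$$\mathcal Q(d)=X+Ad+\tfrac12H[d,d].$$

Here $X\in\mathbb S^m$ and the linear map $A$ are known. The symmetric bilinear map $H$ is accessible only through *products*: given $v$, one product returns the linear map $H[v,\cdot]$. In section 3.5 each product will be replaced by one evaluation. For $G\in\mathbb S^m$ let $H_G$ be the symmetric matrix with $u^\top H_Gv=G\bullet H[u,v]$. One product yields $H_Gv$ for all $G$.

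We are given $r,\kappa,\ell>0$ and $\hat S\ge0$. Some statements will require

$$\|H\|\le\ell,\qquad \operatorname{spr}(\mathcal Q(u))\le\hat S\quad\text{for }\|u\|\le r. \tag{Q}$$

Define

$$E=\frac{\kappa r^2}{50},\qquad \Lambda=\log\Big(3+\frac{2(\hat S+\ell r^2)}E\Big),\qquad \mu=\frac E{2N\Lambda},\qquad \chi=2+\frac\ell\kappa. \tag{3.1}$$

Let $p\ge1$ be an integer minimizing $\binom{N+p}{p+1}\chi^{16/p}$, and put

$$K=\lceil5\sqrt\chi\log\chi\rceil,\qquad \rho=\tfrac14\chi^{-8/p},\qquad \gamma=\frac\rho{40\sqrt N},\qquad \theta=\frac\kappa{4\chi}. \tag{3.2}$$

In sections 3.1–3.4 the symbol $O(\cdot)$ hides only absolute constants.

### 3.1. Curvature planes.

The elements of our bundle record negative curvature of high multiplicity.

**Definition 3.1.** *A matrix $C\in\mathbb S^m$ is a curvature plane carried by a subspace $V\subset\mathbb R^n$ if for every $G\in\mathcal C_m$ there is a subspace of $V$ of dimension $2N+2$ on which $z^\top H_Gz\le-(G\bullet C)\|z\|^2$.*

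This condition concerns all multipliers. Nonetheless, curvature found for a single multiplier is enough to produce such a plane.

**Lemma 3.2.** *Let $G'\in\mathcal C_m$ and $k=2(N+1)^2$. Let $z_1,\dots,z_k$ be orthonormal, with $H[z_i,z_j]=0$ for $i\ne j$ and $z_i^\top H_{G'}z_i\le-\kappa$ for all $i$. Then any centerpoint $C$ of the matrices $-H[z_i,z_i]$ is a curvature plane carried by the span of the $z_i$, and $G'\bullet C\ge\kappa$.*

*Proof.* The last inequality holds because $C$ is a convex combination of the $-H[z_i,z_i]$. Given $G\in\mathcal C_m$, the half-space $\{Y:G\bullet Y\ge G\bullet C\}$ contains $-H[z_i,z_i]$ for at least $2N+2$ indices $i$. On the span of these $z_i$ the form $H_G$ is diagonal, with diagonal entries at most $-G\bullet C$. □

A *bundle* is a finite family $C_1,\dots,C_j$ of curvature planes. Let $V$ be the sum of their carriers, and define the convex function

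$$\sigma(G)=\max\{0,G\bullet C_1,\dots,G\bullet C_j\}.$$

Under (Q) we have $0\le\sigma\le\ell$ on $\mathcal C_m$. The next lemma turns the decrease promised by the bundle into a step. It applies at any point $d$, whatever the points at which the planes were found.

**Lemma 3.3.** *For every $d\in\mathbb R^n$ and $t\ge0$ there exists $z\in V$ with $\|z\|^2\le2t$ and*

$$\lambda_1(\mathcal Q(d+z))\le\max_{G\in\mathcal C_m}\big(G\bullet\mathcal Q(d)-t\sigma(G)\big)+E. \tag{3.3}$$

*It is determined by $\mathcal Q(d)$, $\mathcal Q'(d)$ and the restriction of $H$ to $V\times V$.*

*Proof.* If $t=0$ or the bundle is empty, take $z=0$. Otherwise let $V'=\{z\in V:\mathcal Q'(d)z=0\}$, which has codimension at most $N$ in $V$. On $V'$ we have $\mathcal Q(d+z)=\mathcal Q(d)+\frac12H[z,z]$.

We use the smoothing $h(Y)=\tau\log\operatorname{tr}e^{Y/\tau}$ of [16], with $\tau=E/\log m$. Its gradient lies in $\mathcal C_m$ and satisfies $\lambda_1(Y)\le\nabla h(Y)\bullet Y+E$. Let $z$ be a local minimizer of $h(\mathcal Q(d)+\frac12H[z,z])$ on the ball $\{z\in V':\|z\|^2\le2t\}$, and put $G=\nabla h(\mathcal Q(d+z))$.

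Let $s\ge0$ be the Lagrange multiplier of the constraint $\frac12\|z\|^2\le t$. The first-order conditions give

$$z^\top H_Gz=-s\|z\|^2=-2st.$$

In the second-order condition, the term containing $h''$ vanishes along directions $v$ with $H[z,v]=0$. Therefore

$$v^\top H_Gv+s\|v\|^2\ge0\quad\text{on}\quad\{v\in V':\ H[z,v]=0,\ z^\top v=0\}.$$

This space has codimension at most $2N+1$ in $V$. For each $C_i$ it therefore contains a non-zero vector of the subspace in Definition 3.1, which forces $s\ge G\bullet C_i$. Hence $s\ge\sigma(G)$, and

$$\lambda_1(\mathcal Q(d+z))\le G\bullet\mathcal Q(d)-st+E\le G\bullet\mathcal Q(d)-t\sigma(G)+E.\qquad\square$$

### 3.2. The potential.

Given a bundle and a weight $t\ge0$, we measure progress by

$$\Psi(d)=\mu\log\int_{\mathcal C_m}e^{\varphi_d(G)/\mu}\,d\pi(G),\qquad \varphi_d(G)=G\bullet\mathcal Q(d)+\kappa\|d\|^2-t\sigma(G).$$

Since $\varphi_d$ is concave, section 2.2 applies to the probability measure

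$$d\nu=e^{(\varphi_d-\Psi(d))/\mu}\,d\pi. \tag{3.4}$$

For fixed $d$ we write

$$D(u)=\mathcal Q(u)-\mathcal Q(d)+\kappa(\|u\|^2-\|d\|^2)I,$$

so that $\varphi_u(G)-\varphi_d(G)=G\bullet D(u)$.

**Lemma 3.4.** (a) *If (Q) holds, $\|d\|\le r$ and $t\le r^2$, then $\max_{\mathcal C_m}\varphi_d\le\Psi(d)+E$.*

(b) *Let $C$ be a curvature plane with $G'\bullet C\ge\kappa$ for some central $G'$. Adding $C$ to the bundle and increasing $t$ by $\mu/\kappa$ lowers $\Psi(d)$ by at least $\mu/6$.*

(c) *If $|D(u)|_\nu\le\mu/10$, then $\Psi(u)-\Psi(d)\le G_0\bullet D(u)+|D(u)|_\nu^2/\mu$.*

(d) *If $G'$ is central, then $G'\bullet\mathcal Q(d)+\kappa\|d\|^2\ge\Psi(d)-\mu\log4$.*

*Proof.* (a) The oscillation of $\varphi_d$ on $\mathcal C_m$ is at most $\hat S+\ell r^2$. Let $\hat G$ maximize $\varphi_d$ and put $a=e^{-\Lambda}$. By concavity, $\varphi_d\ge\varphi_d(\hat G)-E/2$ on the set $(1-a)\hat G+a\,\mathcal C_m$. This set has $\pi$-measure $a^{N-1}$. Thus $\Psi(d)\ge\varphi_d(\hat G)-E/2-N\Lambda\mu=\varphi_d(\hat G)-E$.

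(b) The function $\varphi_d$ increases nowhere. It drops by at least $\mu$ where $G\bullet C\ge G'\bullet C$, and this set has $\nu$-measure at least $1/4$ by Lemma 2.2(a). The change of $\Psi(d)$ is therefore at most $\mu\log(1-(1-e^{-1})/4)<-\mu/6$.

(c) We have $\Psi(u)-\Psi(d)=\mu\log\int e^{G\bullet D(u)/\mu}d\nu$. Apply Lemma 2.2(b).

(d) The set where $G\bullet\mathcal Q(d)\le G'\bullet\mathcal Q(d)$ has $\nu$-measure at least $1/4$. On it the density in (3.4) is at most $\exp\big((G'\bullet\mathcal Q(d)+\kappa\|d\|^2-\Psi(d))/\mu\big)$. As $\pi$ is a probability measure, this number is at least $1/4$. □

### 3.3. Search spaces.

We now construct a subspace on which approximate stationarity implies approximate stationarity in $\mathbb R^n$, for all multipliers near $G_0$ at once.

Keep $\nu$ fixed. The $2(N-1)$ central matrices $G_0\pm\Gamma_i/10$ will be called *test multipliers*. Put

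$$B=H_{G_0}+2\kappa I,\qquad T(\xi)=\frac1{10}\sum_i\xi_iH_{\Gamma_i},$$

so that $H_{G(\xi)}+2\kappa I=B+T(\xi)$. The scaled Chebyshev polynomial of degree $K$ provides a polynomial $q$ of degree $K-1$ with

$$|1-\lambda q(\lambda)|\le2e^{-2K/\sqrt\chi}\le\chi^{-8}\qquad\text{for }\kappa\le\lambda\le\kappa\chi. \tag{3.5}$$

Let $W$ be a subspace containing the range of $A^*$. Put $\Pi=P_{W^\perp}$ and $R=q(\Pi B)$. For $w\in W$ and $\xi\in\mathbb R^{N-1}$ define

$$g_0=\Pi Bw,\qquad y_0=w-Rg_0,\qquad g_{j+1}=\Pi T(\xi)y_j,\qquad y_{j+1}=-Rg_{j+1}. \tag{3.6}$$

Let $U_0\subset W^\perp$ be the span of the vectors $(\Pi B)^ig_j$ with $0\le i\le K$ and $0\le j\le p+1$, as $w$ and $\xi$ vary. The *search space* is $U=W\oplus U_0$.

Each $g_j$ is linear in $w$ and is a homogeneous polynomial of degree $j$ in $\xi$. Counting monomials gives

$$\dim U\le\Big(1+(K+1)\binom{N+p}{p+1}\Big)\dim W. \tag{3.7}$$

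The coefficients of these polynomials are computed recursively from (3.6). In doing so, $B$ and the $H_{\Gamma_i}$ are applied only to vectors of $U$. By linearity, $\dim U$ products therefore suffice to construct $U$ and to know $H[u,\cdot]$ for all $u\in U$.

We call $U$ *regular* if

$$z^\top H_{G'}z\ge-\kappa\|z\|^2\quad\text{for all }z\in U_0\text{ and all test multipliers }G'. \tag{3.8}$$

This can be checked without further products.

**Lemma 3.5.** *Suppose (Q) holds and $U$ is regular. Let $\|\xi\|_1\le\rho$, let $u\in U$ with $\|u\|\le r$, and put $g=\mathcal Q'(u)^*G(\xi)+2\kappa u$. If $\|P_Ug\|\le\theta r$, then $\|g\|\le\kappa r$.*

*Proof.* Write $T=T(\xi)$, and let $\bar B,\bar T$ be the compressions of $B,T$ to $U_0$. Central matrices lie in $\mathcal C_m$, so $\|B\|\le\kappa\chi$ and $\|B+T\|\le\kappa\chi$. Each $\Gamma_i/10$ is half the difference of two test multipliers, so $\|T\|\le\rho\ell\le\kappa\chi/4$.

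Condition (3.8) says that $B\pm H_{\Gamma_i}/10\succeq\kappa I$ on $U_0$. Consequently

$$\bar B\succeq\kappa I,\qquad \bar B+\bar T\succeq\kappa I,\qquad -\rho\bar B\preceq\bar T\preceq\rho\bar B. \tag{3.9}$$

1) Use (3.6) with $w=P_Wu$. By the definition of $U_0$ we have $Rg_j=q(\bar B)g_j$ and $\Pi BRg_j=\bar Bq(\bar B)g_j$ for $0\le j\le p+1$. Likewise $g_{j+1}=-\bar Tq(\bar B)g_j$ for $1\le j\le p$.

From (3.5) we get $\|q(\bar B)\|\le2/\kappa$. Hence

$$\|g_0\|\le\kappa\chi r,\qquad \|y_0\|\le4\chi r,\qquad \|g_1\|\le\kappa\chi^2r.$$

By (3.5) and (3.9), the operator $\bar Tq(\bar B)$ has norm at most $2\rho$ with respect to the norm $\|\bar B^{-1/2}\cdot\|$ on $U_0$. Returning to the Euclidean norm costs a factor $\sqrt\chi$, so

$$\|g_j\|\le\kappa\chi^{5/2}(2\rho)^{j-1}r\qquad(1\le j\le p+1).$$

2) Put $y=y_0+\dots+y_p\in w+U_0$. Summing the relations (3.6) gives

$$\Pi(B+T)y=\sum_{j=0}^p\big(I-\bar Bq(\bar B)\big)g_j+g_{p+1}.$$

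We have $2\rho\le1/2$, $(2\rho)^p\le\chi^{-8}$ and $\chi\ge2$. Therefore

$$\|\Pi(B+T)y\|\le4\kappa\chi^{-11/2}r\le\theta r.$$

3) We have $g=A^*G(\xi)+(B+T)u$, where $A^*G(\xi)\in W$. Since $u-y\in U_0$, (3.9) yields

$$\kappa\|u-y\|^2\le(u-y)^\top\big(g-\Pi(B+T)y\big)\le2\theta r\|u-y\|.$$

It follows that $\|\Pi g\|\le\theta r+\kappa\chi\|u-y\|\le(1+2\chi)\theta r$. Adding $\|P_Wg\|\le\theta r$ gives $\|g\|\le(2+2\chi)\theta r\le\kappa r$. □

If regularity fails often enough, we obtain a curvature plane instead.

**Lemma 3.6.** *Given $d$, with $O\big(N^7\binom{N+p}{p+1}K\big)$ products one finds either a regular search space containing $d$, or a curvature plane $C$ with $G'\bullet C\ge\kappa$ for some test multiplier $G'$. In the second case $H$ is known on the carrier of $C$.*

*Proof.* Start with $W=\operatorname{range}(A^*)+\mathbb Rd$ and construct $U$. If (3.8) fails, choose a unit vector $z\in U_0$ and a test multiplier $G'$ that violate it, and store $z$ with the label $G'$. Enlarge $W$ by $z$ and by the vectors $H_Yz$, $Y\in\mathbb S^m$. This adds at most $N+1$ dimensions. Then construct $U$ anew and repeat.

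Every vector $z'$ stored later is orthogonal to the enlarged $W$, so $z^\top z'=0$ and $H[z,z']=0$. As soon as one label has occurred $2(N+1)^2$ times, Lemma 3.2 provides $C$.

There are thus $O(N^3)$ constructions, each with $\dim W=O(N^4)$. The count follows from (3.7). □

### 3.4. The inner loop.

On a regular search space we descend on the quartic polynomial

$$\Phi(u)=G_0\bullet D(u)+\frac2\mu|D(u)|_\nu^2.$$

Its second term is twice the one in Lemma 3.4(c). Because of this surplus, a step that does not increase $\Phi$ and changes the multiplier appreciably must decrease $\Psi$. The gradient is

$$\nabla\Phi(u)=\mathcal Q'(u)^*G_u+2\kappa u,\qquad G_u=G_0+\frac4\mu\sum_i\big(\Gamma_i\bullet D(u)\big)\Gamma_i. \tag{3.10}$$

> **Inner loop for the model $\mathcal Q$**
>
> 1. Start with $d=0$, $t=0$ and an empty bundle.
> 2. If $\Psi(d)-\kappa\|d\|^2\le\lambda_1(X)-4E$, take $z$ from Lemma 3.3 and return the *trial step* $y=d+z$.
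> 3. Form $\nu$ by (3.4) and apply Lemma 3.6. If it gives a curvature plane, add it to the bundle, increase $t$ by $\mu/\kappa$, and go to 2.
> 4. Otherwise let $U$ be the regular search space. Find $u\in U$ with $\Phi(u)\le0$, $\|u\|\le r$ and $|D(u)|_\nu\le\gamma\mu$, such that one of the last two inequalities is an equality or $\|P_U\nabla\Phi(u)\|\le\theta r$.
> 5. If $\|u\|=r$ or $\Psi(u)\le\Psi(d)-\gamma^2\mu$, replace $d$ by $u$ and go to 2. Otherwise return the *pair* $(u,G_u)$.

*Figure 1.*

Step 4 is always possible. The compact set $\{u\in U:\|u\|\le r,\ |D(u)|_\nu\le\gamma\mu\}$ contains $d$, where $\Phi(d)=0$, so a minimizer of $\Phi$ on this set qualifies. Local descent from $d$, stopped at the boundary, also suffices. No products are needed in this step.

**Proposition 3.7.** *The inner loop ends after*

$$O\Big(N^9\Lambda\,\sqrt\chi\,\log\chi\ \min_{p\ge1}\binom{N+p}{p+1}\chi^{16/p}\Big) \tag{3.11}$$

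*products. If (Q) holds, then a returned trial step satisfies*

$$\|y\|\le2r,\qquad\lambda_1(\mathcal Q(y))\le\lambda_1(X)-2E, \tag{3.12}$$

*and a returned pair $(u,G)$ satisfies $\|u\|\le r$, $G\in\mathcal C_m$, and*

$$\|\mathcal Q'(u)^*G\|\le3\kappa r,\qquad \lambda_1(\mathcal Q(u))\le\lambda_1(X)+(\ell+\kappa)r^2,\qquad G\bullet\mathcal Q(u)\ge\lambda_1(X)-2\kappa r^2. \tag{3.13}$$

*Proof.* 1) We first count the products, without using (Q). Initially $\Psi\le\lambda_1(X)$. Each new plane lowers $\Psi$ by at least $\mu/6\ge\gamma^2\mu$. In step 4, Lemma 3.4(c) gives

$$\Psi(u)-\Psi(d)\le\Phi(u)-\frac1\mu|D(u)|_\nu^2\le-\frac1\mu|D(u)|_\nu^2. \tag{3.14}$$

So $\Psi$ never increases. If step 5 produces $\|d\|=r$, then $\kappa\|d\|^2=50E$ and step 2 ends the loop. Every other return to step 2 lowers $\Psi$ by at least $\gamma^2\mu$.

Step 3 is reached only while $\Psi(d)>\lambda_1(X)-4E$. It is therefore executed at most $2+4E/(\gamma^2\mu)=O(N^2\Lambda\chi^{16/p})$ times. Together with Lemma 3.6 this proves (3.11).

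2) If step 3 is reached with $j$ planes in the bundle, then $j\mu/6<4E$. Hence at all times

$$t\le\frac{24E+\mu}\kappa\le\frac{25E}\kappa=\frac{r^2}2.$$

Now assume (Q). In step 2 we get $\|z\|\le r$, and Lemmas 3.3 and 3.4(a) give

$$\lambda_1(\mathcal Q(d+z))\le\Psi(d)-\kappa\|d\|^2+2E\le\lambda_1(X)-2E.$$

This is (3.12).

3) Suppose a pair is returned. Then $\|u\|<r$, and (3.14) shows that $|D(u)|_\nu<\gamma\mu$. By step 4, $\|P_U\nabla\Phi(u)\|\le\theta r$.

By (3.10) we have $G=G(\xi)$ with $\|\xi\|\le40\gamma$, whence $\|\xi\|_1\le\rho$. In particular $G$ is central and lies in $\mathcal C_m$. Lemma 3.5 gives $\|\nabla\Phi(u)\|\le\kappa r$, and the first inequality in (3.13) follows.

For the second inequality, use $\sigma\le\ell$ and Lemma 3.4(a) at $u$:

$$\lambda_1(\mathcal Q(u))\le\max\varphi_u+t\ell\le\Psi(u)+E+t\ell\le\lambda_1(X)+(\ell+\kappa)r^2.$$

For the third, Lemma 3.4(c) and the failure of the test in step 5 give

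$$G\bullet D(u)=G_0\bullet D(u)+\frac4\mu|D(u)|_\nu^2\ge\Psi(u)-\Psi(d)>-\gamma^2\mu.$$

Combining this with Lemma 3.4(d), we find

$$G\bullet\mathcal Q(u)+\kappa\|u\|^2\ge\Psi(d)-\mu\log4-\gamma^2\mu\ge\lambda_1(X)-5E.$$

Since $5E\le\kappa r^2$, the proof is complete. □

### 3.5. Actual and predicted decrease.

At a point $x$ we take $X=\mathcal F(x)$ and $A=\mathcal F'(x)$, and simulate the products by differences. By linearity we may assume that products are requested for orthonormal vectors $v_1,v_2,\dots$, each of which may depend on the earlier answers. Put

$$J_j=\frac{\mathcal F'(x+h_jv_j)-\mathcal F'(x)}{h_j},\qquad h_j=\frac r{j(j+1)}.$$

We answer $H[v_j,u]=J_ju$ for $u\perp v_1,\dots,v_{j-1}$, and $H[v_j,v_i]=H[v_i,v_j]$ for $i<j$. Each product then costs one evaluation.

**Lemma 3.8.** *These answers are the exact products of a symmetric bilinear map $H$. If (H2) holds, $x\in\Omega$ and $r\le1$, then $H$ can be chosen with $\|H-\mathcal F''(x)\|\le Mr$.*

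*Proof.* Let $\Pi_j$ be the projector onto $\{v_1,\dots,v_j\}^\perp$, and let $e_j=J_j-\mathcal F''(x)[v_j,\cdot]$. Summing over all requested vectors, define

$$H[u,u']=\mathcal F''(x)[u,u']+\sum_j\Big((v_j^\top u)\,e_j\Pi_{j-1}u'+(v_j^\top u')\,e_j\Pi_ju\Big).$$

Each summand is symmetric because $\Pi_{j-1}=\Pi_j+v_jv_j^\top$. For $u=v_j$ and $u'\perp v_1,\dots,v_{j-1}$ the sum equals $e_ju'$, so $H$ reproduces the answers.

Under (H2) we have $\|e_j\|\le Mh_j/2$. The sum therefore has norm at most $M\sum_jh_j\le Mr$. □

The simulated run is thus a run of the inner loop for this $H$, and Proposition 3.7 applies to it.

Given a tolerance $0<\epsilon\le L$ and an estimate $\hat M\ge L$ of $M$, we choose

$$r=\sqrt{\frac\epsilon{800\hat M}},\qquad\kappa=200\hat Mr,\qquad\ell=L+\hat Mr,\qquad\hat S=S+\epsilon. \tag{3.15}$$

Then $r<1/25$, $\kappa r=\epsilon/4$, and $E=4\hat Mr^3=\epsilon r/200$.

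**Lemma 3.9.** *Suppose (H1) and (H2) hold, $x\in\Omega$ and $\hat M\ge M$. Then a trial step returned by the inner loop satisfies*

$$f(x+y)\le f(x)-E, \tag{3.16}$$

*and a returned pair satisfies*

$$\|\mathcal F'(x+u)^*G\|\le\epsilon,\qquad f(x+u)\le f(x)+\frac\epsilon2,\qquad G\bullet\mathcal F(x+u)\ge f(x)-\frac\epsilon2. \tag{3.17}$$

*Proof.* Taylor's formula and Lemma 3.8 give

$$\|\mathcal F(x+v)-\mathcal Q(v)\|\le\frac M6\|v\|^3+\frac{Mr}2\|v\|^2\le E\qquad(\|v\|\le2r)$$

and

$$\|\mathcal F'(x+v)-\mathcal Q'(v)\|\le\frac32Mr^2\le\kappa r\qquad(\|v\|\le r).$$

In particular $\operatorname{spr}(\mathcal Q(v))\le S+2E\le\hat S$ for $\|v\|\le r$. Also $\|H\|\le\ell$, so (Q) holds.

Now (3.12) implies (3.16). The first inequality in (3.13) gives $\|\mathcal F'(x+u)^*G\|\le4\kappa r=\epsilon$. The other two imply the rest of (3.17), because $\ell r^2\le\epsilon/400$ and $E\le\kappa r^2\le\epsilon/100$. □

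The inequalities (3.17) certify that $x+u$ is $\epsilon$-critical.

### 3.6. First-order algorithm.

The complete method is shown in Figure 2. Step 2 is the usual prox-linear step [5, 8]. It secures convergence even when (H2) fails.

> **Bundle algorithm for (1.1)**
>
> 1. Choose $x_0$, and put $\epsilon_0=M_0=L$ and $k=0$.
> 2. Compute $s_k=\operatorname{argmin}_s\ \lambda_1(\mathcal F(x_k)+\mathcal F'(x_k)s)+\frac L2\|s\|^2$.
> 3. Run the inner loop at $x_k$ with the parameters (3.15), where $\epsilon=\epsilon_k$ and $\hat M=M_k$.
> 4. Call the iteration *steep* if it returns a trial step $y$ satisfying (3.16). Call it *flat*, and record the point $x_k+u$, if it returns a pair satisfying (3.17). Otherwise call it *null*.
> 5. If the iteration is steep, let $x_{k+1}$ be whichever of $x_k+y$ and $x_k+s_k$ has the smaller value of $f$. Otherwise put $x_{k+1}=x_k+s_k$.
> 6. Obtain $(\epsilon_{k+1},M_{k+1})$ from $(\epsilon_k,M_k)$ by halving $\epsilon_k$ if the iteration is flat and doubling $M_k$ if it is null. Increase $k$ and go to 2.

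*Figure 2.*

First assume only (H1). Every iteration is finite by Proposition 3.7. Write $X_k=\mathcal F(x_k)$ and $A_k=\mathcal F'(x_k)$. Optimality in step 2 provides

$$G_k\in\partial\lambda_1(X_k+A_ks_k),\qquad A_k^*G_k=-Ls_k. \tag{3.18}$$

The subgradient inequality gives $\lambda_1(X_k+A_ks_k)\le f(x_k)-L\|s_k\|^2$. Since $\|\mathcal F''\|\le L$, it follows that

$$f(x_{k+1})\le f(x_k+s_k)\le f(x_k)-\frac L2\|s_k\|^2. \tag{3.19}$$

Thus $x_k\in\Omega$ for all $k$, and $s_k\to0$. Let $x_k\to\bar x$ along a subsequence. We may assume that $G_k\to\bar G$ along it. Then (3.18) yields $\bar G\in\partial\lambda_1(\mathcal F(\bar x))$ and $\mathcal F'(\bar x)^*\bar G=0$, so $\bar x$ is critical.

Now assume (H2) as well, and fix $0<\epsilon\le1/3$. In this argument the constants in $O(\cdot)$ depend only on $L,M,S,\Delta$. By Lemma 3.9 a null iteration requires $M_k<M$. So $L\le M_k\le2M$ throughout, and there are $O(1)$ null iterations.

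Consider the iterations up to and including the first flat one with $\epsilon_k\le\epsilon$. In all of them $\min\{L,\epsilon/2\}\le\epsilon_k\le L$. Formulas (3.1) and (3.15) then give

$$1/E=O(\epsilon^{-3/2}),\qquad\chi=O(\epsilon^{-1/2}),\qquad\Lambda=O(\log(1/\epsilon)).$$

There are $O(\log(1/\epsilon))$ flat iterations among them. By (3.16) and (3.19) there are $O(\epsilon^{-3/2})$ steep ones. In particular, a flat iteration with $\epsilon_k\le\epsilon$ does occur, and the point it records is $\epsilon$-critical.

Each iteration uses one evaluation per product and a bounded number of further evaluations. In (3.11) we have $\sqrt\chi=O(\epsilon^{-1/4})$, and $\chi^{16/p}=O(\epsilon^{-8/p})$ uniformly in $p\ge1$. Multiplying by the number of iterations establishes our main result.

**Theorem 3.10.** *Let $f=\lambda_1\circ\mathcal F$ satisfy (H1), and let $x_k$ be generated by the algorithm of Figure 2.*

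1. *The values $f(x_k)$ are non-increasing, and every accumulation point of the sequence $x_k$ is critical. The sequence is bounded if $\Omega$ is compact.*
2. *Suppose (H2) also holds. For every $0<\epsilon\le1/3$, the algorithm records an $\epsilon$-critical point, together with a multiplier certifying it, after at most*

$$c_0\,\epsilon^{-7/4}\,N^9\log^2(1/\epsilon)\ \min_{p\ge1}\binom{N+p}{p+1}\epsilon^{-8/p} \tag{3.20}$$

*evaluations of $(\mathcal F,\mathcal F')$. Here $N=m(m+1)/2$, the minimum is over integers, and $c_0$ depends only on $L,M,S,\Delta$.*

**Corollary 3.11.** *Fix $M\ge L>0$, $S\ge0$ and $\Delta>0$, and consider the operators satisfying (H1) and (H2), with $n$ arbitrary.*

(a) *For fixed $m$, the algorithm finds an $\epsilon$-critical point in $O(\epsilon^{-7/4}\log^{N+1}(1/\epsilon))$ evaluations.*

(b) *For every $\eta>0$, it does so in $O(N^{10+\lceil9/\eta\rceil}\epsilon^{-7/4-\eta})$ evaluations, with a constant independent of $m$ and $n$.*

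(c) *For every $m$, every deterministic method based on evaluations of $(\mathcal F,\mathcal F')$ needs at least a constant multiple of $\epsilon^{-7/4}$ evaluations in the worst case, for all small $\epsilon$.*

*Proof.* The binomial coefficient in (3.20) counts the monomials of degree at most $p+1$ in $N-1$ variables. It is therefore at most $(p+2)^{N-1}$ and at most $N^{p+1}$. Take $p=\lceil\log(1/\epsilon)\rceil$ for (a), and $p=\lceil9/\eta\rceil$ for (b).

Part (c) follows from the main theorem of [21]. For small $\epsilon$ and any deterministic first-order method, that theorem provides a smooth function $\phi$ on some $\mathbb R^n$ with initial gap at most $\Delta$, $L$-Lipschitz gradient and $M$-Lipschitz Hessian. The method needs at least a constant times $\Delta L^{1/2}M^{1/4}\epsilon^{-7/4}$ evaluations of $(\phi,\nabla\phi)$ to reach $\|\nabla\phi\|\le\epsilon$.

The operator $\mathcal F=\phi I_m$ satisfies (H1) and (H2), since its spread is zero. For it, $\partial_\epsilon f(x)=\{\nabla\phi(x)\}$. □

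### 3.7. Comments.

Part 1 of Theorem 3.10 removes the restriction to a subsequence in [17]. This conclusion is known for other methods [2], and our argument for it is standard. The new statement is part 2.

Only evaluations are counted. The auxiliary tasks are assumed to be carried out exactly. Besides linear algebra and the convex program for $s_k$, they include integrals over $\mathcal C_m$, centerpoints in dimension $N$, and two local minimizations of known smooth functions. We make no claim about their arithmetic cost. The dependence of (3.20) on $m$ is large, and the method is not proposed as a practical code.

There is no conflict with the lower bound of [9]. In Corollary 3.11(a) the matrix size is fixed, and the multiplier may violate complementarity by $\epsilon$.

The optimality in Corollary 3.11(c) refers to the whole class (H1), (H2). For bilinear operators we prove only the upper bound.

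### 3.8. Constrained program.

For (1.2) we use Kiwiel's improvement function [11], as is done in [17]. In iteration $k$ of Figure 2, replace $\mathcal F$ and $f$ by

$$\mathcal F_k(x)=\operatorname{diag}\big(c^\top(x-x_k),\mathcal F(x)\big),\qquad f_k=\lambda_1\circ\mathcal F_k.$$

Call $x$ an *$\epsilon$-F. John point* if there are $\alpha\ge0$ and $Z\succeq0$ with

$$\alpha+\operatorname{tr}Z=1,\qquad\|\alpha c+\mathcal F'(x)^*Z\|\le\epsilon,\qquad\mathcal F(x)\preceq\epsilon I,\qquad|Z\bullet\mathcal F(x)|\le\epsilon.$$

For $\epsilon=0$ these are the F. John necessary optimality conditions.

**Theorem 3.12.** *Let $x_0$ be feasible for (1.2), and suppose $\Omega'=\{x:\mathcal F(x)\preceq0,\ c^\top x\le c^\top x_0\}$ is compact. Suppose $\mathcal F$ is $\mathcal C^2$ with $\|\mathcal F''\|\le L$, and (H2) holds with $\Omega'$ in place of $\Omega$. Run the algorithm with*

$$S\ge2\|c\|+2\max\{\|\mathcal F(x)\|:\operatorname{dist}(x,\Omega')\le1\}.$$

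*Then all iterates $x_k$ are feasible, and each of their accumulation points satisfies the F. John conditions. For $0<\epsilon\le1/3$, an $\epsilon$-F. John point is recorded within the number of evaluations (3.20), where now $N=(m+1)(m+2)/2$ and $\Delta=c^\top x_0-\min_{\Omega'}c^\top x$.*

*Proof.* 1) If $x_k\in\Omega'$, then $f_k(x_k)=0$, and (3.19) gives $f_k(x_{k+1})\le-\frac L2\|s_k\|^2$. Hence $x_{k+1}\in\Omega'$ and $c^\top x_{k+1}\le c^\top x_k-\frac L2\|s_k\|^2$. In particular $s_k\to0$.

At an accumulation point $\bar x$, passing to the limit in (3.18) gives $\bar G\in\partial\lambda_1(\operatorname{diag}(0,\mathcal F(\bar x)))$. Its diagonal blocks $\alpha,Z$ satisfy $\alpha c+\mathcal F'(\bar x)^*Z=0$ and $Z\bullet\mathcal F(\bar x)=0$.

2) The proof of Lemma 3.9 uses only the bounds $L,M,S$ on the unit ball around $x_k$, and these hold for $\mathcal F_k$. A steep iteration gives $f_k(x_{k+1})\le-E$, so it lowers $c^\top x$ by at least $E$. The count preceding Theorem 3.10 therefore applies unchanged.

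3) In a flat iteration with $\epsilon_k\le\epsilon$, put $x=x_k+u$, and let $\alpha,Z$ be the diagonal blocks of $G$. By (3.17),

$$\|\alpha c+\mathcal F'(x)^*Z\|\le\epsilon,\qquad c^\top u\le\frac\epsilon2,\qquad\mathcal F(x)\preceq\frac\epsilon2I,\qquad\alpha c^\top u+Z\bullet\mathcal F(x)\ge-\frac\epsilon2.$$

Thus $-\epsilon\le Z\bullet\mathcal F(x)\le\epsilon/2$, and $x$ is an $\epsilon$-F. John point. □

## 4. Conclusion.

Under (H1) and (H2), and for each fixed matrix size, the number of first-order evaluations needed to find an $\epsilon$-critical point of a non-convex maximum eigenvalue function is of order $\epsilon^{-7/4}$, up to logarithmic factors and in the worst case over the number of variables. This is the exponent of smooth minimization. The same upper bound holds for approximate F. John points of (1.2), given a feasible starting point and a compact feasible level set. It remains open whether the exponent $7/4$ itself can be attained with an overhead polynomial in both $m$ and $\log(1/\epsilon)$.
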